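# THE MINIMAX REGRET OF FINITE-ARMED LOGISTIC BANDITS AT EVERY VARIANCE LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider logistic bandits with $K$ arms per round, features in $\mathbb R^d$, parameter norm at most $B$, and curvature $\kappa\approx e^B$. Without a covariance assumption, the best known regret bound with a $\sqrt{dT}$ leading term is of order $\sqrt{\kappa dT}+\kappa^{15/2}d^{4/3}$. We improve both terms and determine the minimax regret, up to logarithmic factors, jointly in $d,K,T,B$ and the total reward variance $V$ of the optimal arms. Our first algorithm, SupHintLog, has regret $\widetilde{\mathcal O}(\sqrt{(d+M)V}+M)$ with $M=K\min\{d,B^2\}$, so $\kappa$ does not appear. With stronger regularization, it has the dimension-free regret $\widetilde{\mathcal O}((KB^2)^{1/4}V^{3/4}+KB^2)$. Our second algorithm, SupScanLog, has regret $\widetilde{\mathcal O}(\sqrt{dV}+\min\{d\sqrt\kappa,(d^2\kappa V)^{1/3}\})$ for $V\ge1$. Finally, we prove that the best of these bounds and $T$ is optimal once $d$ is at least of order $\log^3T$.

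## 1 INTRODUCTION

In a logistic bandit, a learner repeatedly picks a feature vector and sees a binary outcome whose log-odds are linear in that vector (Filippi et al., 2010). Clicks and responses to treatment are the usual examples. Two difficulties separate this model from a linear bandit. The standard estimators are biased, and an arm with a nearly certain outcome reveals little about the parameter. The curvature $\kappa$ measures the second effect.

For $K$ arms with changing features, Li et al. (2017) and Jun et al. (2021) obtained a $\sqrt{dT}$ leading term from a lower bound on the feature covariance. Bae & Lee (2026) removed that assumption, with an additive term of order $d^{5/2}$. Anonymous (2027) then used secant estimation to prove

$$R_T=\widetilde{\mathcal O}\Big(\sqrt{(1+B)\kappa dT}+(\kappa^{9/2}+B^2\kappa^{15/2})d^{4/3}\Big).$$

This leaves open the correct dependence on both dimension and curvature.

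We answer this question for every budget $V$ on the total reward variance of the optimal arms. Put

$$M=K\min\{d,B^2\},\qquad N(V)=\min\{d\sqrt\kappa,\ (d^2\kappa V)^{1/3}\}.$$

Up to logarithmic factors, the minimax regret is

$$\mathcal R(V)=\min\Big\{T,\ \sqrt{V\min\{d,B\sqrt{KV}\}}+\min\big\{\sqrt{MV}+M,\ N(V)\big\}\Big\}.\tag{1}$$

With no variance restriction, this has the order of

$$\min\Big\{T,\ \sqrt{T\min\{d,B\sqrt{KT}\}}+\min\{\sqrt{MT},\ d\sqrt\kappa\}\Big\}.$$

The result has three parts.

- SupHintLog (Theorem 1) has a variance-dependent bound with no $\kappa$. The costs of dimension and of the number of arms are added. For example, if $B=d^{1/4}$ and $K=\sqrt d$, its regret is $\widetilde{\mathcal O}(\sqrt{dV}+d)$, although $\kappa\ge\exp(d^{1/4})$.
- SupScanLog (Theorem 2) depends only logarithmically on $K$. It replaces $\sqrt{\kappa dT}$ by $\sqrt{dV}$, and $\kappa^{15/2}d^{4/3}$ by $N(V)$. The additive term itself shrinks with the variance. At $V=d$, it is $d\kappa^{1/3}$.
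- A lower bound (Theorem 3) shows that every term of (1) is needed.

These guarantees are statistical. The algorithms use exponentially large sums and high-dimensional integrals, and we do not claim polynomial running time. The upper bounds hold for all $d$, while the lower bound requires $d\gtrsim\log^3T$.

## 2 Related Work

**Logistic bandits.** The closest works are Bae & Lee (2026) and Anonymous (2027). From them we take the splitting of observations by role within the levels of Auer (2002). For general arm sets, variance-dependent bounds have leading term $d\sqrt V$ (Abeille et al., 2021; Kim et al., 2026). For one fixed finite arm set, Mason et al. (2022) obtain $\sqrt{dV}+\kappa d^2$. Dong et al. (2019) showed that many nearly orthogonal arms make logistic bandits hard, and our lower bound uses that geometry.

**Contextual bandits with finitely many arms.** SquareCB (Foster & Rakhlin, 2020) gives regret of order $\sqrt{KdT}$ without $\kappa$. FastCB (Foster & Krishnamurthy, 2021) is its small-loss counterpart, and it inspired the exploration weights in Algorithm 1. For linear rewards and adaptive features, Jin (2026) aggregates experts that add offsets to a shared regression. Our hints play a similar role. Dimension-free $T^{3/4}$ rates go back to Abe & Long (1999), whose block construction, also used by Chu et al. (2011), gives our first hard instance. Our contribution to that branch of (1) is the dependence on $V$ in place of $T$.

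**Estimation and forecasting.** Our estimator is a Rao–Blackwellization (Blackwell, 1947). Its analysis uses summation by parts in the manner of Stein (1986) and Gaussian smoothing of lattices (Micciancio & Regev, 2007). Fixed-point forecasting against set-valued models is due to Kosoy (2017), with Hellinger guarantees in Appel & Kosoy (2025). Lemma 2 is a version of that method for intervals. Lemma 4 bounds a sequence of the eluder type (Russo & Van Roy, 2013).

## 3 Problem Setting

In round $t\in[T]$, the learner sees $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, plays $a_t$, and observes $r_t\in\{0,1\}$. Here $K,T\ge2$. With $\mu(u)=(1+e^{-u})^{-1}$, write

$$u_{t,a}=\langle x_{t,a},\theta_\star\rangle,\qquad p_{t,a}=\mu(u_{t,a}),\qquad \sigma_{t,a}^2=\dot\mu(u_{t,a}).$$

The arm index $\star$ denotes an optimal arm. The regret and the total variance are

$$R_T=\sum_t(p_{t,\star}-p_{t,a_t}),\qquad V_T=\sum_t\sigma_{t,\star}^2.$$

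**Assumption 1.** All features have norm at most one, and $\|\theta_\star\|_2\le B$ with $B\ge1$ known.

**Assumption 2.** The rewards are $r_t=\mathbb 1\{U_t\le p_{t,a_t}\}$, where the $U_t$ are i.i.d. uniform on $[0,1]$ and independent of all features.

These are the assumptions of Anonymous (2027). A norm bound below one can be raised to one, which changes $\kappa$ by a constant factor. We condition on the features throughout.

**Notation.** Let $\kappa=1/\dot\mu(B)\in[e^B,4e^B]$, so that $T/\kappa\le V_T\le T/4$. For $\delta\in(0,1)$, put $L=10\log(2BKT/\delta)$. Also put $S=\lceil\log_2T\rceil$ and $\epsilon_s=2^{-s}$. The symbol $\lesssim$ hides absolute constants, and $\widetilde{\mathcal O}$ hides powers of $L$. For a regularization parameter $\lambda\ge L$, define

$$\Gamma(v)=d\log\Big(1+\frac v{\lambda d}\Big),\qquad D=d\log\Big(1+\frac{\lambda B^2}d\Big)+L.$$

The function $\Gamma$ is subadditive, with $\Gamma(v)\le v/\lambda$ and $\Gamma(T)\le dL$. We often drop $t$. A single index $i$ refers to the arm played in round $i$.

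## 4 SupHintLog: Variance-Dependent Regret without Curvature

Suppose the learner were given a *hint* $h$ drawn from $Q=\mathcal N(\theta_\star,\lambda^{-1}I)$. We first show that the hint yields confidence intervals with no dimension factor. We then treat each possible hint as an expert, and learn to predict nearly as well as the good ones.

### 4.1 Preliminaries

**Angles.** We measure accuracy on the scale $\phi(u)=\arcsin\sqrt{\mu(u)}$, for which $\phi'=\sqrt{\dot\mu}/2$. Differentiation shows that, for each $f\in\{\sin,\ \cos,\ \sin\cdot\cos\}$,

$$f\text{ is }1\text{-Lipschitz},\qquad u\mapsto\log f(\phi(u))\text{ is }\tfrac12\text{-Lipschitz}.\tag{2}$$

If arm $a$ has angle gap $g=\phi(u_\star)-\phi(u_a)$, Taylor's theorem for $\sin^2$ gives

$$p_\star-p_a\le2\sigma_\star g+g^2.\tag{3}$$

To *eliminate at accuracy $\epsilon$* is to keep the arms whose estimated angle is within $4\epsilon$ of the largest estimate.

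**Stages.** Both algorithms are ordered lists of stages. A stage either *queries* an active arm, which ends the round, or forwards the round to a later stage. Each observation goes to one destination within the querying stage, chosen before the reward is seen.

By Assumption 2, we may give every destination its own table of independent Bernoulli rewards without changing the law of the process. The input to a stage is then a function of the coins and tables of earlier stages. We condition on these and treat the input as fixed.

A stage may keep an estimation set $E$, but it never uses the rewards in $E$ to choose its queries. After we also condition on its coins and its other tables, $E$ is a fixed design with independent rewards.

### 4.2 Estimation from a Hint

Given observations $(x_i,r_i)_{i\in E}$ and $h\in\mathbb R^d$, define

$$\hat\theta(h)=\frac{\sum_{y\in\{0,1\}^E}h_y\,e^{-\lambda\|h_y\|_2^2/2}}{\sum_{y\in\{0,1\}^E}e^{-\lambda\|h_y\|_2^2/2}},\qquad h_y=h+\frac1\lambda\sum_{i\in E}(r_i-y_i)x_i.\tag{4}$$

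This is the conditional mean of the hint given a sufficient statistic. Let $H(\theta)=\lambda I+\sum_{i\in E}\dot\mu(\langle x_i,\theta\rangle)x_ix_i^\top$ and $H=H(\theta_\star)$.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $E$ be any fixed design with $|E|\le T$, and let $h\sim Q$ be independent of its rewards. For fixed $x$ and $q,\lambda\ge L$, with probability at least $1-e^{-q}$,*

$$|\langle x,\hat\theta(h)-\theta_\star\rangle|\le C_0\sqrt q\,(1+q/\lambda)\,\|x\|_{H^{-1}}.$$

Set $\alpha=2C_0\sqrt L$ and $\lambda_0=25\alpha^2$. From now on, $\lambda\ge\lambda_0$.

### 4.3 Removing the Hint

A *forecaster* keeps a distribution $\nu$ over hints, initially $\nu_0=\mathcal N(0,(\lambda^{-1}+B^2/d)I)$. Each hint supplies a compact interval $I_{t,a}(h)\subset(0,\pi/2)$ for the angle of each arm. Let $\beta[h]$ be the point of this interval nearest to $\beta$. The forecast $\beta_{t,a}$ is the smallest solution in $[0,\pi/2]$ of

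$$\sin^2\beta=\int\sin^2(\beta[h])\,\nu(dh).\tag{5}$$

A solution exists by continuity and lies in $(0,\pi/2)$. When fed a reward of arm $a$, the forecaster multiplies $\nu(dh)$ by $\sin^2(\beta[h])/\sin^2\beta$ if the reward is one, and by $\cos^2(\beta[h])/\cos^2\beta$ otherwise. By (5), $\nu$ remains a probability distribution.

**Lemma 2.** *Fix the intervals $I_{t,a}(h)$, further intervals $J_{t,a}$, and a set $\mathcal G$ with $Q(\mathcal G)\ge1/2$. Suppose $\phi(u_{t,a})\in I_{t,a}(h)\subseteq J_{t,a}$ for all $t,a$ and $h\in\mathcal G$. Let $\rho_{t,a}$ be the probability, given the past, that the forecaster is fed a reward of arm $a$ in round $t$. With probability at least $1-e^{-L}$,*

$$\sum_{t,a}\rho_{t,a}\operatorname{dist}(\beta_{t,a},J_{t,a})^2\le4D.$$

A *pilot* is a forecaster with intervals $\phi([\langle x_{t,a},h\rangle-1,\langle x_{t,a},h\rangle+1])$. Lemma 2 applies to it with $J_{t,a}=\phi([u_{t,a}-2,u_{t,a}+2])$ and

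$$\mathcal G_0=\{h:|\langle x_{t,a},h-\theta_\star\rangle|\le1\text{ for all }t,a\},\qquad Q(\mathcal G_0)\ge1-2KTe^{-\lambda/2}\ge\tfrac34.$$

For a pilot, write $\Delta=\operatorname{dist}(\beta,J)$ and $\hat\sigma=\sin\beta\cos\beta$. For each $f$ in (2), comparison with the point of $J$ nearest to $\beta$ gives

$$f(\beta)\le3f(\phi(u))+\Delta,\qquad f(\phi(u))\le3(f(\beta)+\Delta).\tag{6}$$

### 4.4 Algorithm and Confidence Bound

A *level* with accuracy $\epsilon\le1$ and exploration rate $\rho$ consists of two stages.

**Design stage.** This stage keeps a pilot, a set $E$, and $\hat H=\lambda I+\sum_{i\in E}\hat\sigma_i^2x_ix_i^\top$, where $\hat\sigma_i$ is recorded when the query is made. Put $\tau=\epsilon/(50\alpha)$. If an active arm has $\hat\sigma_a\|x_a\|_{\hat H^{-1}}>\tau$, the stage queries the first such arm, and we call the round *forced*. Otherwise it queries a uniformly random active arm with probability $\rho$, and forwards the round with probability $1-\rho$. A fair coin sends each observation to the pilot or to $E$.

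**Aggregation stage.** This stage runs a second forecaster. Using the current set $E$ of the design stage, hint $h$ supplies the image under $\phi$ of the interval

$$\langle x_a,\hat\theta(h)\rangle\pm2\alpha\|x_a\|_{H(h)^{-1}}.\tag{7}$$

With probability $\rho$, the stage queries a uniformly random active arm and feeds the reward to this forecaster. Otherwise it eliminates at accuracy $\epsilon$ using the forecasts, denoted $\beta'_a$, and forwards the round.

**Lemma 3.** *Suppose a level receives at most $n\le T$ rounds, with active sets $A_t$ satisfying $\sum_t\max_{a\in A_t}\sigma_{t,a}^2\le\Sigma$. With probability at least $1-20KTe^{-L}$, its number of queries is $\lesssim\rho n+L(\Gamma(\Sigma)+D)/\epsilon^2$, and the rounds reaching its aggregation stage satisfy*

$$\sum_t\max_{a\in A_t}\big(|\beta'_{t,a}-\phi(u_{t,a})|-\epsilon\big)_+^2\lesssim LKD/\rho.$$

A *ladder of capacity $n$* is a chain of levels $s=1,\dots,S$, with accuracies $\epsilon_s$ and rates $\rho_s=\min\{1,\sqrt{LKD/n}/\epsilon_s\}$. A round leaving the last level plays any surviving arm. The full algorithm sorts rounds into ladders by estimated variance.

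**Algorithm 1** SupHintLog$(\lambda)$

Keep one pilot as the front stage. For each bucket $j\in[S]$, fill fresh ladders of capacities $1,2,4,\dots$ in succession. In round $t$:

1. Let $\bar a$ maximize the pilot's forecast $\beta_a$. Set $v_t=\hat\sigma_{\bar a}$ and $w_a=\cos^2\beta_{\bar a}/\cos^2\beta_a$.
2. Set $W_t=KD+\sum_{i\le t}v_i^2$ and $\varrho_t=\sqrt{KD/W_t}$.
3. Select at most one arm, choosing $a$ with probability $\varrho_tw_a/K$. If an arm is selected, query it and feed the reward to the pilot.
4. Otherwise forward $A_t=\{a:w_a\ge1/400\}$ to bucket $j=\min\{S,\lfloor\log_2(1/v_t)\rfloor\}$.

### 4.5 Regret Upper Bound

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\lambda\ge\lambda_0$. With probability at least $1-\delta$, SupHintLog$(\lambda)$ has regret*

$$R_T\lesssim L^2\sqrt{(V_T+KD)\,(\Gamma(V_T)+KD)}.$$

*In particular:*

*(i) With $\lambda=\lambda_0$, we have $R_T=\widetilde{\mathcal O}\big(\sqrt{(\min\{d,V_T\}+M)V_T}+M\big)$.*

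*(ii) If $V_T\le V$ and $\lambda=\lambda_0+\sqrt{V/K}/B$, then $R_T=\widetilde{\mathcal O}\big((KB^2)^{1/4}V^{3/4}+KB^2\big)$.*

*Proof sketch.* At each level, random queries cost about $\rho n\epsilon$ in angle, and inaccurate forecasts cost about $KD/(\rho\epsilon)$. The chosen rate makes both of order $\sqrt{KDn}$. Forced queries add $\sqrt{\Gamma n}$. The front stage ensures that an angle gap $g$ costs about $v_tg$ in reward, and that $\sum_tv_t^2\lesssim V_T+KD$. Appendix A gives the full proof. □

## 5 SupScanLog: A Variance-Dependent Additive Term

Random exploration is expensive when $K$ is large. Our second algorithm instead locates the best logit by lowering a threshold one unit at a time.

### 5.1 Counting Optimistic Queries

Let $\psi(u)=\log(1+e^u)$. The next lemma limits how often an arm can plausibly reach logit $c$ while earlier queries produce few successes.

**Lemma 4.** *Let $m\ge2B$ and $c\in\mathbb R$. Suppose that, for $k=1,\dots,n$,*

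$$\|x_k\|_2\le1,\quad\|\theta_k\|_2\le B,\quad\langle x_k,\theta_k\rangle\ge c,\quad\sum_{i<k}\psi(\langle x_i,\theta_k\rangle)\le m.$$

*Then $n\le17B^2m\,e^{(B-c)/2}$.*

### 5.2 Algorithm and Regret Upper Bound

Take $\lambda=\lambda_0$ and $q=\lambda B^2+2L$. For a sufficiently large absolute constant $C_1$, set

$$\alpha_1=C_0\sqrt q(1+q/\lambda),\qquad\alpha_2=14B\alpha_1,\qquad m=C_1B\alpha_2^2dL.$$

Every stage draws its own $h\sim\mathcal N(0,\lambda^{-1}I)$ and computes $\hat\theta=\hat\theta(h)$ from its own set $E$.

**Algorithm 2** SupScanLog

*Scan stages $c=\lceil B\rceil,\lceil B\rceil-1,\dots,-\lceil B\rceil-2$.* Each keeps a pilot, $E$ and $\hat H$ as in Section 4.4. A query is *low* if the pilot's forecast for it was at most $\pi/4$, and *high* otherwise. From the stage's own past queries, form

$$\mathcal C=\Big\{\theta:\|\theta\|_2\le B,\ \sum_{i\text{ low}}\psi(\langle x_i,\theta\rangle)\le m\Big\}.$$

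1. Call arm $a$ *plausible* if $\langle x_a,\theta\rangle\ge c$ for some $\theta\in\mathcal C$.
2. If a plausible arm has $\alpha_2\|x_a\|_{\hat H^{-1}}>1$, query the first such arm. A fair coin sends the observation to the pilot or to $E$.
3. Otherwise set $z_a=\langle x_a,\hat\theta\rangle$ for the plausible arms. If some $z_a\ge c+1$, forward these arms and their values $z_a$ to the first refinement stage. If not, forward all arms to scan stage $c-1$, or play any arm if no scan stage remains.

*Refinement stages $s=1,\dots,S$.* Each keeps $E$ and $\bar H=\lambda I+\sum_{i\in E}\dot\mu(z_i)x_ix_i^\top$.

4. If an active arm has $\alpha_1\sqrt{\dot\mu(z_a)}\|x_a\|_{\bar H^{-1}}>\epsilon_s$, query the first such arm and add it to $E$.
5. Otherwise project each $\langle x_a,\hat\theta\rangle$ onto $[z_a-1,z_a+1]$, apply $\phi$, eliminate at accuracy $\epsilon_s$, and forward the round. After stage $S$, play any surviving arm.

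**Theorem 2.** *Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, SupScanLog has regret*

$$R_T\lesssim B^3L^{3/2}\sqrt{dV_T}+B^{12}L^3N(V_T).$$

*Consequently, $R_T=\widetilde{\mathcal O}(\sqrt{dV}+N(V))$ for every $V\ge\max\{1,V_T\}$. The algorithm does not use $V$.*

*Proof sketch.* Scan stage $c$ sees only rounds with $u_\star\le c+3$. By Lemma 4, its low queries cost about $d\sqrt\kappa\,e^{-|c|/2}$. They also cost at most about $V_Te^{|c|}$, because in these rounds the optimal mean is at most about $e^{|c|}$ times the optimal variance. The smaller of these two quantities is at most $N(V_T)$. Refinement gives the leading term through (3). Appendix B gives the full proof. □

## 6 Minimax Regret

Let $R^*(V)$ be the infimum over algorithms of the supremum of $\mathbb E R_T$ over instances that satisfy Assumptions 1 and 2 and have $V_T\le V$.

**Theorem 3.** *Let $\max\{1,2T/\kappa\}\le V\le T/2$, and take $\delta=1/T$ in $L$. Then $R^*(V)=\widetilde{\mathcal O}(\mathcal R(V))$. If also $d\ge220\log^3(2T)$, then*

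$$R^*(V)\gtrsim\mathcal R(V)/\log^6(2T).$$

Since $T/\kappa\le V_T\le T/4$, this covers all feasible budgets $V\ge1$ up to a factor of two. The value $V=T/2$ imposes no restriction.

*Proof sketch.* The upper bound selects between Theorems 1 and 2. The lower bound uses three kinds of hidden arm. An arm with a small advantage gives the first summand of (1). A rarely offered arm with a constant advantage gives $\min\{\sqrt{MV},d\sqrt\kappa\}$ when $V\ge M$. An arm that is always offered and almost always succeeds uses little variance, and gives $\min\{T,M,N(V)\}$. Appendix C gives the full proof. □

## A Proof of Theorem 1

In this appendix and the next, there are at most $9BT^3$ levels and other stages. The events used for each fail with probability at most $20KTe^{-L}$. They therefore hold together with probability at least $1-\delta$, and we work on their intersection. Lemmas 6–8 are stated in Appendix H.

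### A.1 Regret of a Ladder

Consider a ladder of capacity $n$ whose input has variance bound $\Sigma$, as in Lemma 3. Let $e_{t,s}=\max_a(|\beta'_{t,a}-\phi(u_{t,a})|-\epsilon_s)_+$ at level $s$. The estimates there have error at most $2\epsilon_s+\zeta_{t,s}$, where

$$\zeta_{t,s}=(e_{t,s}-\epsilon_s)_+\le e_{t,s}^2/\epsilon_s.$$

If $\rho_s=1$, no round leaves the level. Otherwise Lemma 3 gives

$$\sum_t\zeta_{t,s}\lesssim\frac{LKD}{\rho_s\epsilon_s}=\sqrt{LKDn}.$$

The number of queries at level $s$ is at most $n$. By Lemma 3, its product with $\epsilon_s$ is

$$\lesssim\epsilon_s\rho_sn+\min\{\epsilon_sn,\ L(\Gamma(\Sigma)+D)/\epsilon_s\}\lesssim\sqrt{Ln(\Gamma(\Sigma)+KD)}.$$

Lemma 8 now bounds the total angle gap of the played arms, measured against the best input arms, by a constant times

$$S\sqrt{Ln(\Gamma(\Sigma)+KD)}.\tag{8}$$

### A.2 The Front Stage

Fix a round, and put $v=v_t$ and $\Xi=\sum_aw_a\Delta_a^2$. Note that $w_a\le1=w_{\bar a}$. We draw three consequences from (6).

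**Variance estimate.** If $p_\star\le1/2$, then $v\le\sin\beta_{\bar a}\le3\sqrt{p_\star}+\sqrt\Xi$. Otherwise $v\le\sqrt{w_\star}\cos\beta_\star\le3\sqrt{1-p_\star}+\sqrt\Xi$. In both cases,

$$v^2\lesssim\sigma_\star^2+\Xi.\tag{9}$$

**Cost of an arm.** If $\beta_{\bar a}\le\pi/4$, let $y_a=p_a$. Then every $w_a\ge1/2$, and $y_a\le18(\sin^2\beta_{\bar a}+\Delta_a^2)$ with $\sin^2\beta_{\bar a}\le2v^2$. Otherwise let $y_a=1-p_a$. Then $w_ay_a\le18(\cos^2\beta_{\bar a}+\Xi)$ with $\cos^2\beta_{\bar a}\le2v^2$. The regret of $a$ is at most $y_\star$ in the first case and at most $y_a$ in the second. Hence

$$w_ay_a\lesssim v^2+\Xi,\qquad w_a(p_\star-p_a)\lesssim v^2+\Xi.\tag{10}$$

**Loss of the optimal arm.** Since $p_\star\ge p_{\bar a}$, two applications of (6) give

$$\cos\beta_\star\le9(\cos\beta_{\bar a}+\Delta_{\bar a})+\Delta_\star.$$

If $w_\star<1/400$, this implies $\cos\beta_\star\le18\Delta_{\bar a}+2\Delta_\star$. Multiplying by $\sqrt{w_\star}$ yields $v\le\cos\beta_{\bar a}\le20\sqrt\Xi$.

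Call the round *regular* if $v^2>400\,\Xi$. In a regular round the optimal arm lies in $A_t$, and (10) gives $y_a\lesssim v^2$ on $A_t$. An arm of $A_t$ with angle gap $g$ then has regret

$$(\sqrt{y_\star}+\sqrt{y_a})\,|\sqrt{y_\star}-\sqrt{y_a}|\lesssim vg.\tag{11}$$

In an irregular round, every arm of $A_t$ has regret $\lesssim\Xi$ by (10).

### A.3 Summing over Rounds

Write $W=W_T$. Since $\varrho_t$ decreases, Lemma 2 gives

$$\sum_t\Xi_t\le4KD/\varrho_T=4\sqrt{KDW}.$$

By (9), $W\lesssim V_T+KD+\sqrt{KDW}$, and so $W\lesssim V_T+KD$.

Irregular forwarded rounds cost $\lesssim\sqrt{KDW}$ in total. By (10) and Lemma 6, the front stage's queries cost

$$\lesssim\sum_t\varrho_t(v_t^2+\Xi_t)+L\lesssim\sqrt{KDW},$$

where we used $\sum_tv_t^2/\sqrt{W_t}\le2\sqrt W$ and $L\le D$.

For $a\in A_t$, (10) gives $\sigma_a^2\le y_a\lesssim v_t^2+\Xi_t$. Thus every ladder has $\Sigma\lesssim W$, and $\Gamma(\Sigma)\lesssim\Gamma(V_T)+KD$.

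Let bucket $j$ receive $n_j$ rounds. The capacities it uses are distinct powers of two not exceeding $n_j$. Each of its rounds satisfies $v_t\le2^{-j}\le2v_t+1/T$, so $\sum_j4^{-j}n_j\lesssim W$. By (8), (11) and Cauchy–Schwarz, regular forwarded rounds cost

$$\lesssim S\sqrt{L(\Gamma(V_T)+KD)}\sum_j2^{-j}\sqrt{n_j}\lesssim S^{3/2}\sqrt{LW(\Gamma(V_T)+KD)}.$$

Since $S\le L$, the main bound follows.

For (i), use $KD\lesssim LM$ and $\Gamma(V_T)\le L\min\{d,V_T\}$. For (ii), use $\Gamma(V)\le V/\lambda\le B\sqrt{KV}$ and $KD\le K(\lambda B^2+L)\lesssim LKB^2+B\sqrt{KV}$. □

## B Proof of Theorem 2

**Confidence without a hint.** The density of $\mathcal N(0,\lambda^{-1}I)$ relative to $Q$ has second moment $e^{\lambda\|\theta_\star\|_2^2}$ under $Q$. By Cauchy–Schwarz and Lemma 1, for each stage, round and arm, the bound

$$|\langle x_a,\hat\theta\rangle-u_a|\le\alpha_1\|x_a\|_{H^{-1}}\tag{12}$$

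fails with probability at most $e^{(\lambda B^2-q)/2}=e^{-L}$. We have $\alpha_1\lesssim B^3\sqrt L$ and $m\lesssim B^9L^2d$.

**Correctness of a scan stage.** Lemma 2 gives $\sum_{\text{queries}}\Delta_i^2\le8D\le16\lambda B^2$. By (6), $\hat\sigma_i^2\le10(\sigma_i^2+\Delta_i^2)$. Hence $\hat H\preceq170B^2H$. Together with (12), this gives $|z_a-u_a|\le1$ in step 3.

Every query has $\alpha_2\|x_i\|_{\hat H^{-1}}>1$, so Lemma 7 gives $\sum_{i\in E}\hat\sigma_i^2\le2\alpha_2^2dL$. Applying Lemma 6 to the fair coins, we obtain

$$\sum_{\text{queries}}(\hat\sigma_i^2+\Delta_i^2)\lesssim\alpha_2^2dL,$$

with a constant that does not depend on $C_1$.

By (6), a low query has $p_i\le36(\hat\sigma_i^2+\Delta_i^2)$, and a high query satisfies the same bound for $1-p_i$. Also $\psi(u)\le4B\mu(u)$ for $u\le B$. For $C_1$ large enough, it follows that $\theta_\star\in\mathcal C$ at all times, and that the high queries have total regret at most $m$.

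In particular, every arm with $u_a\ge c$ is plausible. If a round is sent to refinement, then $u_\star\ge c$, so the optimal arm goes with it. If the round moves to the next scan stage, then $u_\star<c+2$. Thus stage $c$ sees only rounds with $u_\star\le c+3$. At the last scan stage, every arm is plausible and has $z_a\ge c+1$, so no round is left over.

**Cost of low queries.** Each low query at stage $c$ has a witness $\theta_k\in\mathcal C$, so Lemma 4 bounds their number. Each has regret at most $p_\star\le\min\{1,e^{c+3}\}$. Their total regret is therefore

$$\lesssim B^2m\sqrt\kappa\,e^{-|c|/2}.$$

Since $p_\star=\sigma_\star^2(1+e^{u_\star})$, it is also $\lesssim V_Te^{|c|}$. The geometric mean of these two bounds, with weights $2/3$ and $1/3$, does not depend on $c$. The total is thus

$$\lesssim\min\{B^2m\sqrt\kappa,\ (B^4m^2\kappa V_T)^{1/3}\}\lesssim B^{11}L^2N(V_T).$$

There are $\lesssim B$ scan stages. Including high queries, they cost $\lesssim B^{12}L^2(N(V_T)+d)$.

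**Refinement.** Since $|z_i-u_i|\le1$, we have $\bar H\preceq eH$. By (2) and (12), the angle error in step 5 is at most

$$\tfrac e2\,\alpha_1\sqrt{\dot\mu(z_a)}\,\|x_a\|_{\bar H^{-1}}\le2\epsilon_s.$$

By Lemma 8, a query at stage $s$ has angle gap at most $16\epsilon_s$, and an arm leaving stage $S$ has gap at most $8/T$. By Lemma 7, stage $s$ makes at most $2\alpha_1^2dL/\epsilon_s^2$ queries. The squared gaps therefore sum to $\lesssim S\alpha_1^2dL\lesssim B^6L^3d$. By (3) and Cauchy–Schwarz, refinement costs

$$\lesssim B^3L^{3/2}\sqrt{dV_T}+B^6L^3d.$$

Finally, $\kappa V_T\ge T$ implies $N(V_T)\ge\min\{d,T\}$. As $R_T\le T$, the terms linear in $d$ are absorbed, which proves the first claim. For the second claim, either $B\le3\log T\le L$, or $\kappa\ge T^3$ and hence $N(V)\ge T$. □

## C Proof of Theorem 3

Write $N=N(V)$ and $d_V=\min\{d,B\sqrt{KV}\}$. Since $\kappa V\ge T$, we have $N\ge\min\{d,T\}$.

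### C.1 Upper Bound

The failure event adds at most one to the expected regret. There are three cases.

- If $d_V=d$, use the better of Theorem 1(i) and Theorem 2.
- If $d_V<d$ and $V\ge KB^2$, Theorem 1(ii) gives $\widetilde{\mathcal O}(\sqrt{Vd_V})$.
- If $d_V<d$ and $V<KB^2$, then $V<\min\{d,KB^2\}\le M$. Theorem 1(i) gives $\widetilde{\mathcal O}(M)$, and Theorem 2 gives $\widetilde{\mathcal O}(\min\{T,d+N\})=\widetilde{\mathcal O}(N)$.

Combined with $R_T\le T$, each case gives $\widetilde{\mathcal O}(\mathcal R(V))$.

### C.2 A Block with a Hidden Arm

The symbols introduced in the rest of this appendix are local to it. Take $a,c>0$ and $w=2a+c$. Take integers $1\le k\le K-1$ and $G\ge1$, and unit vectors $v_1,\dots,v_{kG}\in\mathbb R^r$. Define

$$x_i=w^{-1/2}(\sqrt{a+c}\,v_i,\ \sqrt a),\qquad\theta_j=w^{1/2}(\sqrt{a+c}\,v_j,\ -\sqrt a).$$

Then $\|x_i\|_2=1$, $\|\theta_j\|_2=w$, and $u_{ij}:=\langle x_i,\theta_j\rangle=(a+c)\langle v_i,v_j\rangle-a$.

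Split the $x_i$ into $G$ groups of size $k$. A *block* offers the groups cyclically for $n$ rounds, with zero vectors as the remaining arms. Its parameter is $\theta_j$ for a uniformly random $j$.

**Lemma 5.** *Let $kG\ge2$ and $g\in(0,1]$. Suppose that $c\ge g$, that $u_{ij}\le-g$ for $i\ne j$, and that $\frac1{kG}\sum_j\mathrm{kl}(\mu(-a),\mu(u_{ij}))\le I$ for every $i$. Then every algorithm has expected regret at least $g\ell/40$ on the block, where $\ell=\lfloor\min\{n/G,1/(8I)\}\rfloor$.*

*Proof.* Assume $\ell\ge1$. Stop the transcript after the $\ell$-th play of a nonzero arm, or at the end of the block. Let $P_j$ be its law under $\theta_j$. Let $P_0$ be its law when all nonzero arms have mean $\mu(-a)$ and zero arms have mean $1/2$.

By the chain rule, the average of $\mathrm{KL}(P_0\|P_j)$ over $j$ is at most $\ell I\le1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

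Let $F_j$ be the event that the stopped transcript plays $x_j$ more than $\ell/2$ times. These events are disjoint, so the average of $P_j(F_j)$ is at most $1/(kG)+1/4\le3/4$.

Outside $F_j$ there are two possibilities. If $\ell$ nonzero plays occur, at least $\ell/2$ of them are wrong arms. Otherwise $x_j$ is offered but not played at least $\ell/2$ times. Each such round costs at least $\mu(g)-1/2\ge g/5$. □

We place $m$ independent blocks on disjoint coordinates among the first $d-1$. They run consecutively, each for $n=\lfloor T'/m\rfloor$ rounds, where $T'\le T$. This requires $m(r+1)\le d-1$ and $mw^2\le B^2$. Earlier blocks carry no information about later ones, so the lower bounds add.

The last coordinate of $\theta_\star$ is chosen to make $\|\theta_\star\|_2=B$. After the blocks, every arm equals $\theta_\star/B$. These final rounds add at most $T/\kappa\le V/2$ to $V_T$, so the blocks may use variance $V/2$.

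Below we use the identity $\mathrm{kl}(\mu(u),\mu(u'))=\psi(u')-\psi(u)-\mu(u)(u'-u)$ and the bound $\psi''(u)\le\min\{1/4,e^u\}$.

### C.3 Three Lower Bounds

Put $\Lambda=\log(2T)$ and $X=\min\{d_V,V\}$. We prove

$$\text{(a) } R^*\gtrsim\sqrt{VX},\qquad\text{(b) }R^*\gtrsim\Lambda^{-6}\min\{V,\sqrt{MV},d\sqrt\kappa\},\qquad\text{(c) }R^*\gtrsim\Lambda^{-6}\min\{T,M,N\}.$$

These imply the theorem. The first summand of (1) is covered by (a) when $V\ge d_V$. Otherwise $V<KB^2$, so that summand is at most $d_V\le\min\{d,M\}$, and its minimum with $T$ is covered by (c). The second summand is covered by (b) when $V\ge M$. When $V<M$, its minimum with $T$ is covered by (c).

**Proof of (a).** Let $T'=\lfloor2V\rfloor\ge2$, which uses variance at most $V/2$. Set

$$k=\min\Big\{K-1,\Big\lfloor\frac{d-1}3\Big\rfloor,\Big\lfloor\frac{T'}2\Big\rfloor\Big\},\qquad m=\Big\lfloor\min\Big\{\frac{d-1}{3k},\,B\sqrt{\frac{T'}k},\,\frac{T'}{2k}\Big\}\Big\rfloor\ge1.$$

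Take $G=2$, $r=2k$, orthonormal $v_i$, and $a=c=g=\frac14\sqrt{km/T'}$. The dimension and norm constraints hold.

We may take $I=g^2/(4k)$. Then $1/(8I)\ge n$, so $\ell=\lfloor n/2\rfloor\ge T'/(4m)$. The regret is $\gtrsim gT'\gtrsim\sqrt{kmT'}$. Since $km\gtrsim\min\{d,B\sqrt{kT'},T'\}\gtrsim X$, this proves (a).

If $B<5$, then $\kappa\lesssim1$ and $T\lesssim V$. The minima in (b) and (c) are then $\lesssim X$, and both follow from (a). Assume now that $B\ge5$.

**A common construction for (b) and (c).** Let $T'\ge1$, $a\ge2$, $c\ge1$ and $w\le\min\{B,6\Lambda\}$. Set $r_0=\lceil6w^2\Lambda\rceil$ and

$$m=\Big\lfloor\min\Big\{\frac{B^2}{w^2},\frac{d-1}{r_0+1},T'\Big\}\Big\rfloor,\qquad r=\Big\lfloor\frac{d-1}m\Big\rfloor-1,\qquad k=\min\{K-1,n\}.$$

The assumption on $d$ gives $m\ge1$. Moreover,

$$r\ge r_0,\qquad mr\gtrsim d,\qquad mn\gtrsim T',\qquad mk\gtrsim\Lambda^{-3}\min\{M,T'\}.$$

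Let $G$ be $1$ or $\lceil\sqrt{n/k}\rceil$, so that $kG\le2T$. By Hoeffding's inequality and a union bound, there are normalized sign vectors with $|\langle v_i,v_j\rangle|\le\sqrt{6\Lambda/r}\le1/w$ for $i\ne j$. Thus $|u_{ij}+a|\le1$ for $i\ne j$. Lemma 5 applies with $g=1$ and

$$I=\frac{2c}{kG}+\frac{3e^{1-a}w^2\Lambda}r.$$

If $kG=1$, then $\ell=0$ and its conclusion is trivial. So the regret is at least $m\ell/40$.

To handle rounding, consider a second instance with $m$ initial rounds. Round $i$ offers only copies of $\pm e_i$, and coordinate $i$ of $\theta_\star$ is $\pm c$ with a random sign. Complete it as in Section C.2. Its regret is at least $m/5$, and its initial rounds use variance at most $T'\dot\mu(c)$.

Whenever both instances respect the variance budget, we conclude that

$$R^*\gtrsim m(\ell+1)\gtrsim\Lambda^{-3}\min\{mn/G,\ mkG,\ e^ad\}.\tag{13}$$

**Proof of (b).** Take $T'=\lfloor2V\rfloor$, $c=1$, $a=\min\{(B-1)/2,\ 2+\log T\}$ and $G=\lceil\sqrt{n/k}\rceil$. Both instances respect the budget. The first two entries of (13) are

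$$\gtrsim\sqrt{mn\cdot mk}\gtrsim\Lambda^{-3}\sqrt{V\min\{M,V\}}.$$

The third is $\gtrsim\min\{d\sqrt\kappa,T\}$.

**Proof of (c).** Let $y=e^{-10}\min\{T,N\}$. If $y<1$, use (a). Otherwise take

$$T'=\lfloor y\rfloor,\qquad G=1,\qquad c=1+\log_+(y/V),\qquad a=2+\log_+(y/d).$$

The hidden arm is always offered, so both instances use variance at most $ye^{-c}\le V/2$.

Each of $y/V$, $y^2/d^2$ and $y^3/(d^2V)$ is at most $e^{-10}\kappa$. Therefore $e^w\le e^5\max\{1,e^{-10}\kappa\}\le e^B$. Also $w\le5+3\log T\le6\Lambda$. Since $e^ad\ge y$, (13) gives $R^*\gtrsim\Lambda^{-6}\min\{M,y\}$. □

## D Proof of Lemma 1

Discard zero features, which do not affect (4). Let $Z=\lambda h+\sum_ir_ix_i$. The joint density of $(r,h)$ is proportional to $\exp(\langle\theta_\star,Z\rangle-\lambda\|h\|_2^2/2)$. Hence $\hat\theta(h)=\mathbb E[h\mid Z]$. Put

$$\xi=h-\theta_\star,\qquad Y_i=\langle x_i,\xi\rangle,\qquad\varepsilon_i=r_i-p_i.$$

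We will replace each $Y_i$, inside the conditional expectation, by a multiple of $\varepsilon_i$.

**An identity for one observation.** Fix $i$. Let $\gamma=\|x_i\|_2^2/\lambda\le1$, $g(y)=e^{-y^2/(2\gamma)}$, and

$$\Theta(y)=\sum_{k\in\mathbb Z}g(y+k\gamma),\qquad b_i(y)=\frac{\sum_{k\in\mathbb Z}(y+k\gamma)g(y+k\gamma)}{\Theta(y)}=-\gamma\frac{\Theta'(y)}{\Theta(y)}.$$

The function $b_i$ has period $\gamma$. Poisson summation gives

$$\Theta(y)=\sqrt{2\pi/\gamma}\,\Big(1+2\sum_{j\ge1}e^{-2\pi^2j^2/\gamma}\cos(2\pi jy/\gamma)\Big).$$

It follows that

$$|b_i(y)|\le\frac{4\pi\sum_{j\ge1}je^{-2\pi^2j^2/\gamma}}{1-2\sum_{j\ge1}e^{-2\pi^2j^2/\gamma}}\le e^{-1/\gamma}\le\min\{\gamma,e^{-\lambda}\}.$$

Let $f(y)=(y-b_i(y))g(y)$, so that $\sum_{k\in\mathbb Z}f(y+k\gamma)=0$. Define $w_i$ by either of the equal expressions

$$w_i(y)g(y)=p_if(y)+\sum_{k\ge1}f(y+k\gamma)=-(1-p_i)f(y)-\sum_{k\ge1}f(y-k\gamma).$$

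Use the first expression for $y\ge0$ and the second for $y<0$. This gives

$$|w_i(y)|\le|y|+1+\sum_{k\ge1}\big(|y|e^{-k|y|}+2k\gamma e^{-k^2\gamma/2}\big)\le|y|+6,\tag{14}$$

because $\sum_{k\ge1}k\gamma e^{-k^2\gamma/2}\le2\int_0^\infty t\gamma e^{-t^2\gamma/2}dt=2$. The definition also telescopes:

$$w_i(y-\gamma)g(y-\gamma)-w_i(y)g(y)=(1-p_i)f(y)+p_if(y-\gamma).\tag{15}$$

Condition on $Z$ and on all rewards except $r_i$. For some $y$, the pair $(r_i,Y_i)$ then takes the values $(0,y)$ and $(1,y-\gamma)$. Their probabilities are proportional to $(1-p_i)g(y)$ and $p_ig(y-\gamma)$. Multiplying (15) by $\sigma_i^2=p_i(1-p_i)$, normalizing, and averaging over the other rewards yields

$$\mathbb E[\varepsilon_iw_i(Y_i)\mid Z]=\sigma_i^2\,\mathbb E[Y_i-b_i(Y_i)\mid Z].\tag{16}$$

**Prediction error.** Normalize $\|x\|_{H^{-1}}=1$. Let $v=H^{-1}x$ and $c_i=\langle v,x_i\rangle$. Then

$$x=\lambda v+\sum_i\sigma_i^2c_ix_i,\qquad\lambda\|v\|_2^2+\sum_i\sigma_i^2c_i^2=1,\qquad|c_i|\le\lambda^{-1/2}.$$

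By (16),

$$\langle x,\hat\theta(h)-\theta_\star\rangle=\mathbb E\Big[\lambda\langle v,\xi\rangle+\sum_i\sigma_i^2c_ib_i(Y_i)+\sum_ic_iw_i(Y_i)\varepsilon_i\ \Big|\ Z\Big].$$

Conditional expectation contracts $L^q$, so it suffices to bound the three terms inside.

The first is a centered Gaussian with variance at most one, so its $L^q$ norm is at most $\sqrt q$. The second has absolute value at most $\sqrt Te^{-\lambda}\le1$.

Given $\xi$, the third is a sum of independent centered variables. Let $A=6+\max_i|Y_i|$. By (14), their total variance is at most $A^2$, and each is bounded by $A/\sqrt\lambda$. The moment form of Bernstein's inequality bounds the conditional $L^q$ norm by a constant times $A(\sqrt q+q/\sqrt\lambda)$. Finally,

$$\|A\|_{L^q}\le6+T^{1/q}\sqrt{q/\lambda}\le6+e\sqrt{q/\lambda}.$$

The prediction error therefore has $L^q$ norm $\lesssim\sqrt q(1+q/\lambda)$. Markov's inequality completes the proof. □

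## E Proof of Lemma 2

Let $y=\lambda B^2/d$. A Gaussian integral gives

$$\int\Big(\frac{dQ}{d\nu_0}\Big)^2d\nu_0=\Big(\frac{1+y}{\sqrt{1+2y}}\Big)^d\exp\Big(\frac{\lambda\|\theta_\star\|_2^2}{1+2y}\Big)\le(1+y)^{2d}.$$

By Cauchy–Schwarz, $\nu_0(\mathcal G)\ge\frac14(1+y)^{-2d}$.

Let $F_t(h)$ be the product of the update factors through round $t$, so that $\int F_t\,d\nu_0=1$. Fix $h\in\mathcal G$ and an arm of mean $p$. Put $b=\sin^2\beta$ and $f=\sin^2(\beta[h])$. If this arm's reward is fed to the forecaster, the inverse square root of the update factor has mean

$$p\sqrt{b/f}+(1-p)\sqrt{(1-b)/(1-f)}.$$

This expression is affine in $p$, and its slope has the sign of $b-f$. Since $f$ lies between $b$ and $p$, it is at most its value at $p=f$. That value is

$$\cos(\beta-\beta[h])\le1-\tfrac13\operatorname{dist}(\beta,J)^2.$$

Let $X_t$ be the sum in the lemma through round $t$. We have shown that $F_t(h)^{-1/2}e^{X_t/3}$ is a supermartingale starting at one.

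Average over $h\sim\nu_0(\cdot\mid\mathcal G)$. The average of $F_T$ is at most $1/\nu_0(\mathcal G)$. By Jensen's inequality, the average of $F_T^{-1/2}$ is at least $\nu_0(\mathcal G)^{1/2}$. Hence $\mathbb Ee^{X_T/3}\le2(1+y)^d$. By Markov's inequality, $X_T\le3(D+\log2)\le4D$ with probability at least $1-e^{-L}$. □

## F Proof of Lemma 3

**Number of queries.** In an unforced round, each active arm is sent to the pilot with probability at least $\rho/(2K)$. In every round, each arm is equally likely to be sent to $E$ and to the pilot. Lemmas 2 and 6 therefore give

$$\sum_{t\text{ unforced}}\sum_{a\in A_t}\Delta_{t,a}^2\lesssim KD/\rho,\qquad\sum_{i\in E}\Delta_i^2\lesssim D.\tag{17}$$

By (6), $\hat\sigma^2\le10(\sigma^2+\Delta^2)$, so $\sum_{i\in E}\hat\sigma_i^2\lesssim\Sigma+D$. By Lemma 7, the number of forced queries sent to $E$ is $\lesssim(\Gamma(\Sigma)+D)/\tau^2$. Lemma 6 extends this bound to all forced queries. It also bounds the random queries of both stages by a constant times $\rho n+L$. Since $\tau^{-2}\lesssim L/\epsilon^2$, the first claim follows.

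**True widths.** The matrix $\hat H$ may overstate the information in $E$. To control this error, define

$$\tilde H=H+\sum_{i\in E}\Delta_i^2x_ix_i^\top,\qquad\eta_a^2=\sigma_a^2\,x_a^\top(H^{-1}-\tilde H^{-1})x_a\in[0,1].$$

We have $\hat H\preceq10\tilde H$. In an unforced round, (6) gives

$$\omega_a:=\sigma_a\|x_a\|_{H^{-1}}\le3\sqrt{10}\,(\hat\sigma_a+\Delta_a)\|x_a\|_{\hat H^{-1}}+\eta_a\le10\tau+10\Delta_a+\eta_a.\tag{18}$$

The potential $\log\det\tilde H-\log\det H$ starts at zero and stays nonnegative. Adding observation $i$ to $E$ changes it by

$$\log\big(1+(\sigma_i^2+\Delta_i^2)\|x_i\|_{\tilde H^{-1}}^2\big)-\log\big(1+\sigma_i^2\|x_i\|_{H^{-1}}^2\big)\le\Delta_i^2-\eta_i^2/2.$$

Thus $\sum_{i\in E}\eta_i^2\le2\sum_{i\in E}\Delta_i^2\lesssim D$. Lemma 6 and the sampling probabilities now give

$$\sum_{t\text{ unforced}}\sum_{a\in A_t}\eta_{t,a}^2\lesssim KD/\rho.\tag{19}$$

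**Aggregation.** Let $\mathcal G_1$ be the set of hints for which

$$|\langle x_{t,a},\hat\theta(h)-\theta_\star\rangle|\le\alpha\|x_{t,a}\|_{H^{-1}}$$

for every incoming round and active arm, with $E$ taken just before that round. As explained in Section 4.1, Lemma 1 applies conditionally, here with $q=L$. It gives $\mathbb E\,Q(\mathcal G_1^c)\le KTe^{-L}$. By Markov's inequality, $\mathcal G=\mathcal G_0\cap\mathcal G_1$ has $Q(\mathcal G)\ge1/2$, except with probability $4KTe^{-L}$.

Now condition on the whole design stage. This fixes $\mathcal G$ and all intervals (7). For $h\in\mathcal G$, we have $H/e\preceq H(h)\preceq eH$. The interval (7) therefore contains $u_a$ and lies within $5\alpha\|x_a\|_{H^{-1}}\le1$ of it. By (2), its image under $\phi$ lies in $J_a=\phi(u_a)\pm5\alpha\omega_a$.

Put $\Delta'_a=\operatorname{dist}(\beta'_a,J_a)$. Lemma 2 gives $\sum_{t,a}(\Delta'_{t,a})^2\le4KD/\rho$. Every round reaching the aggregation stage is unforced, and $50\alpha\tau=\epsilon$. Hence (18) gives

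$$|\beta'_a-\phi(u_a)|\le\epsilon+5\alpha(10\Delta_a+\eta_a)+\Delta'_a.$$

Square the excess over $\epsilon$, sum, and apply (17) and (19). This proves the second claim. The failure probabilities used above total less than $20KTe^{-L}$. □

## G Proof of Lemma 4

Assume $n\ge1$, which forces $c\le B$. Define

$$G_k(\theta)=\frac1{2m}\sum_{i\le k}\psi(\langle x_i,\theta\rangle),\qquad F_k(\theta)=\tfrac12\|\theta\|_2^2+G_k(\theta).$$

Let $\vartheta_k$ minimize $F_k$, so that $\vartheta_k=-\nabla G_k(\vartheta_k)$. Since $\psi(B)\le2B\le m$, we have $G_k(\theta_k)\le1$. Convexity gives

$$\langle\vartheta_k,\vartheta_k-\theta_k\rangle\le G_k(\theta_k)-G_k(\vartheta_k)\le1.$$

Completing the square yields $\|\vartheta_k-\theta_k/2\|_2^2\le B^2/4+1$. Therefore $\langle x_k,\vartheta_k\rangle\ge(c-B)/2-1$.

The function $\psi$ is increasing, and $\psi(u)\ge e^u/2$ for $u\le0$. It follows that

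$$\min F_k\ge\min F_{k-1}+\frac{e^{(c-B)/2-1}}{4m}.$$

Finally, $\min F_0=0$ and $\min F_n\le F_n(\theta_n)\le3B^2/2$. Summing over $k$ gives $n\le6eB^2m\,e^{(B-c)/2}$. □

## H Auxiliary Lemmas

**Lemma 6.** *Let $X_1,\dots,X_T\in[0,3]$ be adapted. With probability at least $1-2e^{-L}$, each of $\sum_tX_t$ and $\sum_t\mathbb E_{t-1}X_t$ is at most twice the other plus $6L$.*

*Proof.* For $Y\in[0,1]$, convexity gives $\mathbb Ee^Y\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Apply these conditionally to $X_t/3$, and use Markov's inequality. □

**Lemma 7** (Abbasi-Yadkori et al., 2011, Lemma 11)**.** *Let $\|y_i\|_2\le1\le\lambda$ and $A_i=\lambda I+\sum_{j\le i}y_jy_j^\top$. Then $\sum_{i\le n}\|y_i\|_{A_{i-1}^{-1}}^2\le2\log\det(A_n/\lambda)$.*

By the arithmetic–geometric mean inequality, the right side is at most $2\Gamma(\sum_i\|y_i\|_2^2)$. We use the lemma in this form.

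**Lemma 8.** *Suppose a round undergoes elimination at accuracies $\epsilon_1,\epsilon_2,\dots$, and the angle estimates at step $s$ have error at most $2\epsilon_s+\zeta_s$, where $\zeta_s\ge0$. Then every arm entering step $s$ is within $16\epsilon_s+2\sum_{j<s}\zeta_j$ in angle of the best initial arm.*

*Proof.* The case $s=1$ holds because angles lie in $(0,\pi/2)$. At step $s$, every survivor is within $8\epsilon_s+2\zeta_s$ of the best arm entering that step. If that best arm is removed, the largest estimate exceeds its estimate by more than $4\epsilon_s$. The arm with the largest estimate survives, and its true angle is lower by at most $2\zeta_s$. Summing these losses and using $8\epsilon_s=16\epsilon_{s+1}$ proves the claim. □
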